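# Deconvolution of nearly uniform densities with dyadic inputs: the degree of ill-posedness is $\log_2\sigma+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Z_i=X_i+\varepsilon_i$, where $X_i$ is an unknown increasing function of the non-mixing chain $U_i=(U_{i-1}+\xi_i)/2$ and the errors have a known law. The density of $X_i$ is $s$-Hölder on $[0,1]$ and lies in a fixed neighbourhood of the uniform density. For regular super smooth errors of large scale $\sigma$, including Gaussian, log-chi-square and symmetric stable errors, we prove that the minimax risk lies between two rates $n^{-2s/(2s+2\gamma+1)}$ with $\gamma=\log_2\sigma+O(1)$. The bounded term depends only on the shape of the error law, and the upper bound is attained without knowing $s$. If the inputs come from an unknown expanding map close enough to the doubling map, the coefficient of $\log_2\sigma$ remains arbitrarily close to one.

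*Keywords.* Deconvolution. Dependence. Minimax lower bounds. Expanding maps. Information percolation.

## 1. Introduction

Consider the model
$$Z_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
in which only the $Z_i$ are observed. The inputs $X_i$ form a stationary sequence with unknown marginal density $g$. The errors are i.i.d., independent of the inputs, and have a known characteristic function $f_\varepsilon^*$. Our aim is to find how well $g$ can be estimated for a given dependence structure.

Let us first recall the independent case (see Fan 1991). If $g$ has $s$ derivatives and the errors are ordinary smooth, $|f_\varepsilon^*(t)|\asymp|t|^{-\gamma}$, the optimal quadratic risk has order
$$\Psi_n(s,\gamma)=n^{-2s/(2s+2\gamma+1)}.$$
The number $\gamma$ is called the degree of ill-posedness. For super smooth errors, where $|f_\varepsilon^*(t)|$ decays like $\exp(-\mu|t|^\delta)$, the rate is a power of $\ln n$.

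Comte, Dedecker and Taupin (2008) showed that these rates are reached adaptively for $\beta$-mixing and $\tau$-dependent inputs. Masry (1993) treats strong mixing, and Kulik (2008) treats long memory. The lower bounds of the independent case apply to any family of input laws that contains the i.i.d. sequences, but they say nothing about a particular dependent example. Comte *et al.* motivate $\tau$-dependence by the chain $U_i=(U_{i-1}+\xi_i)/2$, driven by fair bits, and by expanding maps. We determine how far their rates can be improved on these two examples, near the uniform density and for large noise.

Let $X_i$ be the increasing function of $U_i$ that has density $g$, where $g$ belongs to a Hölder ball and is uniformly close to $1$ on $[0,1]$. Let the errors have density $\sigma^{-1}f(\cdot/\sigma)$, with $f$ satisfying the regularity condition $(\mathbf A_2^\varepsilon)$ below. We prove that, for every large enough $\sigma$, the minimax risk satisfies
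$$c\,\Psi_n(s,\log_2\sigma-c_f)\le \mathcal R_n\le C\,\Psi_n(s,\log_2\sigma+c_f)\tag{1.2}$$
as $n\to\infty$, where $c_f$ depends only on $f$. The errors thus behave like ordinary smooth errors of order $\log_2\sigma$. The exponent $\delta$, which governs the independent case, affects only the bounded term. We know of no earlier result that determines the rate to this precision for such inputs.

Chaotic sequences observed with noise have been studied by Blanke, Bosq and Guégan (2003) for nonparametric estimation, by Pisarenko and Sornette (2004) for the parameter of the logistic map, and by Lalley and Nobel (2006) for denoising. McGoff, Mukherjee and Pillai (2015) give a survey. The principle that a moment of order $K$ costs $\sigma^{2K}$ observations is familiar from mixtures and multi-reference alignment (Wu and Yang 2020; Bandeira, Niles-Weed and Rigollet 2020). To obtain (1.2), we show that each binary digit of resolution costs exactly one order.

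Sections 2 and 3 describe the inputs, the assumptions and the estimator. Section 4 gives the lower bound. Its alternatives carry the Prouhet–Thue–Morse signs, and we bound the information in the whole sample by comparing the noise with an erasure channel. This comparison is the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Section 5 gives the upper bounds. They rest on a polynomial of degree $K+2$ that detects differences at scale $2^{-K}$. Proofs and technical lemmas occupy Sections 6 and 7.

## 2. Some dependent sequences

For $s>0$, $k=\lceil s\rceil-1$ and a function $u$ on $[0,1]$, put
$$\|u\|_{(s)}=\max\Big\{\|u\|_\infty,\dots,\|u^{(k)}\|_\infty,\ \sup_{x\ne y}\frac{|u^{(k)}(x)-u^{(k)}(y)|}{|x-y|^{s-k}}\Big\}.$$
This norm is nondecreasing in $s$. We write $\|\cdot\|$ for the $\mathbb L_2$ norm, and we shall use the Landau–Kolmogorov inequality
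$$\|u'\|_\infty\le C_s\|u\|_\infty^{s/(s+1)}\|u'\|_{(s)}^{1/(s+1)}.\tag{2.1}$$

### 2.1. Dyadic inputs

Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. and uniform on $\{0,1\}$, and let
$$U_i=\sum_{j\ge1}2^{-j}\xi_{i+1-j}=\tfrac12(U_{i-1}+\xi_i).$$
Given a positive continuous density $g$ on $[0,1]$ with distribution function $G$, the *dyadic inputs with density $g$* are
$$X_i=H(U_i),\qquad H=G^{-1}.\tag{2.2}$$
They form a stationary Markov chain. It is not strongly mixing, because $X_{i-1}$ is a function of $X_i$. If $g\ge1/2$, then $H$ is 2-Lipschitz and the coefficients of Comte *et al.* satisfy $\tau_{\mathbf X,\infty}(k)\le2^{1-k}$. Their conditions on the inputs therefore hold.

### 2.2. Expanding maps

For small $\eta>0$, let $\mathcal T(s,\eta)$ be the set of maps $T$ of $[0,1]$ whose two inverse branches $h_0,h_1:[0,1]\to[0,1]$ satisfy
$$h_0(0)=0,\qquad h_0(1)=h_1(0),\qquad h_1(1)=1,\qquad \|h_i'-\tfrac12\|_{(s)}\le\eta .$$
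Such a map has a unique invariant density $g_T$ (Lemma 7.3). The associated inputs are the stationary chain with marginal density $g_T$ and $X_{i-1}=T(X_i)$. The inputs (2.2) correspond to the conjugate by $H$ of the doubling map $x\mapsto2x \bmod 1$. Over $\mathcal T(s,\eta)$, the dependence structure is unknown as well as the density.

## 3. Assumptions and estimators

### 3.1. Assumptions on the errors and on the density

The upper bounds use only a scale parameter.

**$(\mathbf A_1^\varepsilon)$** The number $\bar\sigma\ge1$ is such that $|f_\varepsilon^*(t)|\ge1/2$ for $|t|\le1/\bar\sigma$.

Every error law satisfies $(\mathbf A_1^\varepsilon)$ for some $\bar\sigma$. The lower bound requires smoothness.

**$(\mathbf A_2^\varepsilon)$** The errors have density $\sigma^{-1}f(\cdot/\sigma)$, where $f$ is positive and $C^\infty$. There are $t_0>0$, $C_0\ge1$ and $\nu\ge0$ such that, with $\underline f(y)=\inf_{|t|\le t_0}f(y-t)$,
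$$\Big(\int\frac{|f^{(k)}(y-t)|^2}{\underline f(y)}\,dy\Big)^{1/2}\le C_0^k(k!)^\nu\qquad\text{for all }k\ge1,\ |t|\le t_0.$$

This holds for the three super smooth examples of Comte *et al.*: the Gaussian law, the Cauchy law and the law of $\ln(\mathcal N(0,1)^2)$. It also holds when $f^*(t)=\exp(-|t|^\delta)$ with $0<\delta<2$ (Lemma 7.4).

The density belongs to the class
$$\mathcal G(s,L)=\{g\text{ density on }[0,1]:\ \|g-1\|_\infty\le\eta_0,\ \|g-1\|_{(s)}\le L\}.$$
Here $s,L>0$ are arbitrary, and $\eta_0\in(0,1/4]$ is a small absolute constant fixed in Section 6.2.

### 3.2. The joint moments

Put $\omega=\eta_0/\bar\sigma$, $A=2/\omega$ and $\phi(x)=\sin(\omega x)/\omega$. On $[0,1]$ we have $0\le\phi\le1$ and $|\phi'-1|\le\eta_0$. For $0\le p\le4$, write $\phi(x)^p=\sum_{|j|\le p}c_{p,j}e^{\mathrm ij\omega x}$ and set
$$\psi_p(z)=\sum_{|j|\le p}c_{p,j}\frac{e^{\mathrm ij\omega z}}{f_\varepsilon^*(j\omega)}.$$
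Since $\sum_j|c_{p,j}|=\omega^{-p}$, Assumption $(\mathbf A_1^\varepsilon)$ gives
$$\mathbb E\psi_p(x+\varepsilon_1)=\phi(x)^p,\qquad\|\psi_p\|_\infty\le A^p,\qquad\|\psi_p'\|_\infty\le A^p.\tag{3.1}$$

Let $\mathcal A_N$ be the set of $\alpha=(\alpha_0,\dots,\alpha_N)\in\{0,\dots,4\}^{N+1}$ with $|\alpha|=\sum_k\alpha_k\le N+2$. Padding with zeros makes these sets nested. With $N_n=\lfloor\ln n\rfloor$, define
$$M_\alpha=\mathbb E\prod_k\phi(X_{i-k})^{\alpha_k},\qquad
\hat M_\alpha=\frac1{n-N_n}\sum_{i=N_n+1}^n\prod_k\psi_{\alpha_k}(Z_{i-k}).$$
By (3.1), $\hat M_\alpha$ is unbiased for $\alpha\in\mathcal A_{N_n}$. For two input laws with moments $M_\alpha$ and $\tilde M_\alpha$, put
$$d_N=\max_{\alpha\in\mathcal A_N}|M_\alpha-\tilde M_\alpha|.$$

### 3.3. Construction of the adaptive estimator

Let $t_\alpha=A^{|\alpha|}(\ln n)^2/\sqrt n$. A density is *compatible* if the moments of its dyadic inputs satisfy $|\hat M_\alpha-M_\alpha|\le2t_\alpha$ for all $\alpha\in\mathcal A_{N_n}$.

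For each $s\in\{j/n:1\le j\le n^2\}$, fix a sequence that is dense in $\mathcal G(s,\ln n)$ for the uniform norm. Let $\hat s$ be the largest $s$ whose sequence contains a compatible density, and let $\hat g$ be the first such density. If there is none, put $\hat g=1$. This rule is in the spirit of Lepski (1990). We make no claim about its computational cost.

## 4. Lower bounds for the risk

Let
$$\mathcal R_n(s,L)=\inf_{\check g}\sup_{g\in\mathcal G(s,L)}\mathbb E\|\check g-g\|^2,$$
where the inputs are dyadic and the infimum runs over all estimators based on $Z_1,\dots,Z_n$.

**Theorem 4.1.** *Assume $(\mathbf A_2^\varepsilon)$. There is $\sigma_0\ge1$, depending only on $f$, with the following property. For all $\sigma\ge\sigma_0$ and $s,L>0$, there is $c>0$ such that, for $n$ large enough,*
$$\mathcal R_n(s,L)\ge c\,\Psi_n\big(s,\ \log_2(\sigma/\sigma_0)-\tfrac12\big).$$
*For every sufficiently small $\eta>0$, the same bound holds for the estimation of $g_T$ over $\mathcal T(s,\eta)$, with $c$ depending also on $\eta$.*

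**Remark 4.1.** Some smoothness of $f$ is necessary. For Laplace errors, Proposition 4.1 of Comte *et al.* gives a polynomial rate whose exponent does not depend on $\sigma$.

**Remark 4.2.** With independent inputs and Gaussian errors, no polynomial rate is possible over $\mathcal G(s,L)$. Let $P_m$ be the Legendre polynomial of degree $m$ on $[0,1]$, so that $\|P_m\|_\infty=1$ and $\|P_m\|^2=1/(2m+1)$. By Markov's inequality for polynomials, $g_\pm=1\pm cm^{-2\lceil s\rceil}P_m$ belong to $\mathcal G(s,L)$ for small $c$. Their moments of order less than $m$ agree, so Taylor's formula gives
$$\|(g_+-g_-)*f_\varepsilon\|_1\le2\|f_\varepsilon^{(m)}\|_1/m!\le2\sigma^{-m}(m!)^{-1/2}.$$
For $m=\lceil\ln n\rceil$ this is $o(1/n)$. The minimax risk is therefore at least $c(\ln n)^{-4\lceil s\rceil-1}$.

## 5. Risk bounds for the moment estimators

### 5.1. A stability inequality

Joint moments of order $N+2$ determine the density at resolution $2^{-N}$.

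**Proposition 5.1.** *For dyadic inputs with densities $g,\tilde g\in\mathcal G(s,L)$, and for every $N\ge1$,*
$$\|g-\tilde g\|_\infty\le C_sL\,2^{-Ns}+4\cdot20^Nd_N .$$

### 5.2. Adaptive density deconvolution for dyadic inputs

**Theorem 5.1.** *Assume $(\mathbf A_1^\varepsilon)$ and let the inputs be dyadic. For all $s,L>0$, the estimator of Section 3.3 satisfies*
$$\sup_{g\in\mathcal G(s,L)}\mathbb E\|\hat g-g\|_\infty^2\le C\,\Psi_n\big(s,\ \log_2\bar\sigma+\log_2(40/\eta_0)\big),$$
*where $C$ depends only on $s$, $L$ and $\bar\sigma$.*

Under $(\mathbf A_2^\varepsilon)$ with $\sigma\ge1$, the continuity of $f^*$ gives $(\mathbf A_1^\varepsilon)$ with $\bar\sigma$ a constant multiple of $\sigma$. Theorems 4.1 and 5.1 thus yield our main result.

**Corollary 5.1.** *Assume $(\mathbf A_2^\varepsilon)$. There is $c_f$, depending only on $f$, such that for all $\sigma\ge\sigma_0$, all $s,L>0$ and $n$ large enough,*
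$$c\,\Psi_n(s,\log_2\sigma-c_f)\le\mathcal R_n(s,L)\le C\,\Psi_n(s,\log_2\sigma+c_f),$$
*where $c,C>0$ do not depend on $n$.*

Multiplying the noise level by $2^k$ therefore costs $k+O(1)$ derivatives. For $f_\varepsilon^*(t)=\exp(-\mu|t|^\delta)$ with $\delta\in(0,2]$ fixed and $\mu$ large, the degree of ill-posedness is $\delta^{-1}\log_2\mu+O(1)$.

We do not identify the bounded term. Nor do we know whether the upper bound remains true for all Hölder densities bounded away from zero.

### 5.3. Case of an unknown map

Near the doubling map, the leading term is almost unchanged when the dependence structure is unknown.

**Theorem 5.2.** *Let $s,\theta>0$. There are $\eta>0$ and $c_1$, depending only on $s$ and $\theta$, such that under $(\mathbf A_1^\varepsilon)$ some estimator $\check g$, which uses $s$ and $\theta$, satisfies*
$$\sup_{T\in\mathcal T(s,\eta)}\mathbb E\|\check g-g_T\|_\infty^2\le C\,\Psi_n\big(s,\ (1+\theta)\log_2\bar\sigma+c_1\big).$$

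**Table 1.** Bounds on the degree of ill-posedness for Gaussian errors of large variance $\sigma^2$.

| Inputs | Lower bound | Upper bound |
|---|---|---|
| independent, $g\in\mathcal G(s,L)$ | $\infty$ | – |
| dyadic, $g\in\mathcal G(s,L)$ | $\log_2\sigma-O(1)$ | $\log_2\sigma+O(1)$, adaptively |
| $T\in\mathcal T(s,\eta)$, $\eta=\eta(s,\theta)$ | $\log_2\sigma-O(1)$ | $(1+\theta)\log_2\sigma+O_{s,\theta}(1)$ |

## 6. Proofs

### 6.1. Proof of Theorem 4.1

The proof has three steps.

**1) Two alternatives.** Let $\varphi(y)=(y(1-y))^{\lceil s\rceil+2}$ and let $q$ be its degree. Let $D$ be a large integer and $a=c_02^{-D(s+1)}$. For $0\le k<2^D$, let $\epsilon_k$ be the product of $2\xi-1$ over the $D$ binary digits $\xi$ of $k$. Define
$$H_\pm(u)=u\pm a\,\epsilon_k\,\varphi(2^Du-k)\qquad\text{for }u\in[k2^{-D},(k+1)2^{-D}].$$
These functions are of class $C^{\lceil s\rceil+1}$. For $j\le\lceil s\rceil$, the $j$-th derivative of $H_\pm'-1$ is at most $C_sc_02^{D(j-s)}$ in absolute value. Hence $\|H_\pm'-1\|_{(s)}\le C_sc_0$.

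For small $c_0$, the $H_\pm$ are increasing bijections of $[0,1]$. Put $G_\pm=H_\pm^{-1}$ and $g_\pm=G_\pm'$. The corresponding maps have inverse branches $h_i=H_\pm((G_\pm+i)/2)$. The chain rule gives
$$\|g_\pm-1\|_{(s)}\le C_sc_0,\qquad\|h_i'-\tfrac12\|_{(s)}\le C_sc_0 .$$
We fix $c_0$, independently of $D$, so that both alternatives belong to the class under study and $c_0\max_j\|\varphi^{(j)}\|_\infty\le1$.

The function $G_+-G_-$ vanishes at the endpoints of each of the $2^D$ intervals. At a midpoint $x$, the two numbers $G_\pm(x)-x=G_\pm(x)-G_\pm(H_\pm(x))$ have opposite signs and modulus at least $a\varphi(1/2)/2$. Consequently
$$\|g_+-g_-\|\ge\|g_+-g_-\|_1\ge2^Da\varphi(1/2)=c\,2^{-Ds}.\tag{6.1}$$

Let $\Theta$ be an independent uniform sign that selects the alternative. With $R_z=2\xi_z-1$ and $I_i=\{i-D+1,\dots,i\}$, the inputs are
$$X_i=U_i+a\,\Theta\Big(\prod_{z\in I_i}R_z\Big)\varphi(U_{i-D}).$$

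**2) Comparison with erasures.** Consider a channel whose input is a family of signs $r=((r_j)_{j\ge1},(r_j')_{j\ge1},r_*)$ and whose output has density
$$p(y|r)=f\Big(y-\frac{x+a\,r_*\varphi(x')}\sigma\Big),\qquad x=\frac12+\sum_j\frac{r_j}{2^{j+1}},\quad x'=\frac12+\sum_j\frac{r_j'}{2^{j+1}}.$$
Then $Z_i/\sigma$ is the output for the input
$$r_j=R_{i+1-j},\qquad r_j'=R_{i+1-D-j},\qquad r_*=\Theta\prod_{z\in I_i}R_z.\tag{6.2}$$
Assume $\sigma\ge\max(1,2/t_0)$. The shift is then at most $t_0$ for all $x,x'\in[0,1]$ and $r_*\in[-1,1]$, so $p\ge\underline f$. Write $\|\cdot\|_*$ for the norm of $\mathbb L_2(dy/\underline f)$.

We bound the Walsh coefficients $\hat p_S$ defined in Lemma 7.1. Let $S$ consist of a set $S_1$ of $k$ coordinates $r_j$, a set $S_2$ of $l$ coordinates $r_j'$, and $\iota\in\{0,1\}$ copies of $r_*$. In each of these coordinates, apply the identity
$$\tfrac12\big(u(z+c)-u(z-c)\big)=\frac c2\int_{-1}^1u'(z+ct)\,dt.$$
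It shows that $\hat p_S$ equals $\prod_{S_1}2^{-j-1}\prod_{S_2}2^{-j-1}$ times an average of $\partial_x^k\partial_{x'}^l\partial_{r_*}^\iota p$.

By Faà di Bruno's formula, this derivative is a sum over the at most $(l+\iota)!$ partitions of the last $l+\iota$ differentiations. A partition into $m$ blocks contributes a shift of $\pm\sigma^{-k-m}f^{(k+m)}$, multiplied by $m$ derivatives of $ar_*\varphi(x')$. Each of these $m$ factors is at most $2^{-D(s+1)}$ in modulus. We always have $m\ge\iota$, and the term vanishes unless $m\ge l/q$. Hence $(\mathbf A_2^\varepsilon)$ gives, for $S\neq\emptyset$,
$$\|\partial_x^k\partial_{x'}^l\partial_{r_*}^\iota p\|_*\le(l+\iota)!\;C_0^{k+l+\iota}\,((k+l+\iota)!)^\nu\,\sigma^{-k}\,2^{-Dl/q}\,2^{-Ds\iota}.$$
Now use
$$(l+\iota)!\le2^{l+\iota}l!,\qquad(k+l+\iota)!\le3^{k+l+\iota}k!\,l!,\qquad k!\le\prod_{j\in S_1}j,\qquad l!\le\prod_{j\in S_2}j.$$
With $C_1=2\cdot3^\nu C_0$, Minkowski's inequality shows that $\|\hat p_S\|_*$ is at most the product over $S$ of the weights
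$$c_j=C_1j^\nu2^{-j}\sigma^{-1},\qquad c_j'=C_1j^{\nu+1}2^{-j}2^{-D/q},\qquad c_*=C_12^{-Ds}.$$

Take $\pi_j=9\cdot2^jc_j^2$, $\pi_j'=9\cdot2^j(c_j')^2$ and $\pi_*=9c_*^2$. The sum of $c^2/\pi$ over all coordinates is $1/3$. Moreover $\sum_j\pi_j=C_2/\sigma^2$, where $C_2$ depends only on $f$, while $\sum_j\pi_j'$ and $D\pi_*$ tend to zero as $D\to\infty$. Put $\sigma_0=\max(1,2/t_0,2\sqrt{C_2})$. For $\sigma\ge\sigma_0$ and $D$ large, the sum of all the $\pi$'s is at most $1/2$, and
$$\sum_j(\pi_j+\pi_j')\le(\sigma_0/\sigma)^2,\qquad D\pi_*\le1/2.\tag{6.3}$$
By Lemma 7.1,
$$I(\Theta;Z_1,\dots,Z_n)\le I(\Theta;Y_1,\dots,Y_n),$$
where $Y_i$ reveals each coordinate of (6.2) independently, with probability at most the corresponding $\pi$.

**3) The information left after erasure.** Call a site $z\in\mathbb Z$ *open* if some $Y_i$ reveals a coordinate $r_j$ or $r_j'$ that carries $R_z$. Call a time $i$ *marked* if $Y_i$ reveals $r_*$. These events depend on disjoint sets of erasure variables. They are thus mutually independent, and independent of $(\Theta,R)$. By (6.3), a site is open with probability at most $(\sigma_0/\sigma)^2$.

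Let $\mathcal B$ be the event that there is a set $O$ of marked times, of odd cardinality, such that the symmetric difference of the $I_i$, $i\in O$, contains only open sites.

Outside $\mathcal B$, the linear system over $\mathbb F_2$
$$\sum_{z\in I_i,\ z\text{ not open}}y_z=1\qquad(i\text{ marked})$$
has a solution, because no sum of its equations reads $0=1$. Change the sign of $\Theta$ and of those $R_z$ for which $y_z=1$. This preserves the law of $(\Theta,R)$ and every revealed value. Given such an erasure pattern, $\Theta$ is therefore independent of the outputs. It follows that $I(\Theta;Y_1,\dots,Y_n)\le\mathbb P(\mathcal B)\ln2$.

To bound $\mathbb P(\mathcal B)$, cut $O$ at its gaps of length at least $D$. Different pieces use disjoint sites, and one piece has odd cardinality $m$. We may thus assume that all the gaps of $O$ are smaller than $D$, which leaves at most $nD^{m-1}$ choices.

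Each $I_i$ has exactly one point in each residue class modulo $D$. Since $m$ is odd, the symmetric difference meets every class, and so has at least $D$ points. By (6.3),
$$I(\Theta;Z_1,\dots,Z_n)\le n\Big(\frac{\sigma_0}\sigma\Big)^{2D}\sum_{m\ge1}D^{m-1}\pi_*^m\le18C_1^2\,n\,4^{-D(s+\log_2(\sigma/\sigma_0))}.$$
Let $D$ be the smallest integer for which the last expression is at most $1/8$. It tends to infinity with $n$. By Pinsker's inequality, the two laws of $(Z_1,\dots,Z_n)$ are at total variation distance at most $1/2$. Le Cam's two-point bound and (6.1) then give a minimax risk of at least
$$c\,4^{-Ds}\ge c'\,n^{-s/(s+\log_2(\sigma/\sigma_0))}.\qquad\square$$

### 6.2. Proof of Proposition 5.1

The constants in the $O(\cdot)$ terms of this proof are absolute. Assume $\Lambda=\|g-\tilde g\|_\infty>0$, and put
$$F=\phi\circ H,\qquad\tilde F=\phi\circ\tilde H,\qquad v=\tilde F-F,\qquad V=G-\tilde G.$$
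Since $V\circ H=\tilde G\circ\tilde H-\tilde G\circ H$, the mean value theorem gives
$$V\circ H=(1+O(\eta_0))\,v.\tag{6.4}$$

For $i\in\{0,1\}$, let $B_i(y)=2F((i+y)/2)-F(y)$, and define $\tilde B_i$ in the same way. Since $F(0)=0$ and $F'=1+O(\eta_0)$, we have $B_i=i+O(\eta_0)$ and $B_i'=O(\eta_0)$. Let $\Delta=\max_i\|\tilde B_i-B_i\|_\infty$. The identity
$$(\tilde B_i-B_i)(y)=2v((i+y)/2)-v(y)$$
gives $\|v\|_\infty\le\Delta\le3\|v\|_\infty$. By (6.4), $0<\Delta\le4\Lambda$. We can thus define an integer $K\ge3$ by
$$32\cdot2^{-K}\Lambda\le\Delta<64\cdot2^{-K}\Lambda.\tag{6.5}$$

**Case $K>N$.** Here $\|V\|_\infty\le2\Delta\le64\cdot2^{-N}\Lambda$. Inequality (2.1) yields $\Lambda^{s+1}\le C_sL(2^{-N}\Lambda)^s$, that is, $\Lambda\le C_sL2^{-Ns}$.

**Case $K\le N$.** We apply Lemma 7.2 with $\kappa=1/2$ and $J=1$. For $(\xi,y)\in\Omega$, set $u_K=y$ and $u_k=(\xi_k+u_{k+1})/2$. Under $2^{-K}$ times the measure of $\Omega$, the vector $(u_0,\dots,u_K)$ has the law of $(U_i,\dots,U_{i-K})$.

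Choose $(w,y^*)\in\Omega$, with associated points $u_k^*$, such that $|\tilde B_{w_0}-B_{w_0}|(u_1^*)=\Delta$. Put
$$\beta_{k,i}=B_i(u_{k+1}^*),\qquad b_k=B_{\xi_k}(u_{k+1}),\qquad\tilde b_k=\tilde B_{\xi_k}(u_{k+1}).$$
We have $|u_{k+1}-u_{k+1}^*|\le2\lambda_k$. Since $\Lambda\le2\eta_0$, (6.5) also gives $|\tilde b_k-b_k|\le\Delta\le128\eta_0\lambda_k$. Condition (a) thus holds for $b$ and $\tilde b$ with $\zeta=O(\eta_0)$.

When $\xi=w$, we have $|u_0-u_0^*|\le2^{-K}$ and $|u_1-u_1^*|\le2^{1-K}$. The function $V\circ H$ is $2\Lambda$-Lipschitz. By (6.4), the quantity $\tilde b_0-b_0=2v(u_0)-v(u_1)$ therefore differs from its value at $y^*$ by at most
$$8\Lambda2^{-K}+O(\eta_0\Delta)\le\Delta/4+O(\eta_0\Delta).$$
This gives (b). We fix $\eta_0$ small enough for all these estimates and for $\zeta\le\zeta_0$.

Since $b_k=2F(u_k)-F(u_{k+1})$, inequalities (7.2) and (7.4) give
$$5^{K+2}d_N\ge2^{-K}\Delta/4\ge8\cdot4^{-K}\Lambda .$$
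Hence $\Lambda\le4\cdot20^Nd_N$. $\square$

### 6.3. Proof of Theorem 5.1

The statistic $\hat M_\alpha$ is a function of the independent variables $U_0,\xi_1,\dots,\xi_n,\varepsilon_1,\dots,\varepsilon_n$. Changing one error changes one $Z_i$. Changing $U_0$ or one bit moves $(Z_1,\dots,Z_n)$ by at most 2 in $\ell_1$ norm, because $H$ is 2-Lipschitz. Each $Z_i$ appears in at most $N_n+1$ summands. By (3.1), any such change moves $\hat M_\alpha$ by at most $CA^{|\alpha|}(\ln n)/n$.

The bounded differences inequality (McDiarmid 1989) gives
$$\mathbb P(|\hat M_\alpha-M_\alpha|>t_\alpha)\le2e^{-c(\ln n)^2}.$$
The set $\mathcal A_{N_n}$ has at most $5n^2$ elements. The event $\mathcal E$ on which $|\hat M_\alpha-M_\alpha|\le t_\alpha$ for all of them thus has probability $1-O(1/n)$.

Fix $s'\in(0,s)$. For large $n$, we have $L\le\ln n$ and the grid meets $[s',s]$. The moments are continuous in $g$ for the uniform norm. So on $\mathcal E$ a compatible density exists and $\hat s\ge s'$. Both $g$ and $\hat g$ then belong to $\mathcal G(s',\ln n)$, and Proposition 5.1 gives, for $1\le N\le N_n$,
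$$\|\hat g-g\|_\infty\le C(\ln n)^2\big(2^{-Ns'}+(20A)^Nn^{-1/2}\big).$$

Let $\gamma=\log_2(20A)=\log_2\bar\sigma+\log_2(40/\eta_0)$, and take $N=\lfloor\log_2n/(2s'+2\gamma)\rfloor$. Since $\|\hat g-g\|_\infty\le1$ always, we get
$$\mathbb E\|\hat g-g\|_\infty^2\le C(\ln n)^4n^{-s'/(s'+\gamma)}+C/n .$$
The result follows by choosing $s'$ so that $s'/(s'+\gamma)>s/(s+\gamma+1/2)$. $\square$

### 6.4. Proof of Theorem 5.2

Decreasing $\theta$ if necessary, assume $\rho=2^{-1/(1+\theta/2)}\le3/5$. Fix $\kappa_1\in(1/2,\rho)$ and $\zeta\in(0,\zeta_0]$ with $\kappa_1(1+4\zeta)<\rho$. We use the notation of Section 3.2 with $\omega=\eta/\bar\sigma$. Below, $o(1)$ refers to $\eta\to0$, uniformly over the maps and over $\bar\sigma$.

**1) Stability.** Let $T\ne\tilde T$ belong to $\mathcal T(s,\eta)$. Put
$$\Delta=2\max_i\|\tilde h_i-h_i\|_\infty\le4\eta,\qquad\Lambda=\Delta^{s/(s+1)},$$
and define $K$ by $\rho^K\le\Delta^{1/(s+1)}<\rho^{K-1}$. By (2.1), $\|\tilde h_i'-h_i'\|_\infty\le C\Lambda$. Moreover
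$$\Lambda\rho^K\le\Delta,\qquad1/K=o(1),\qquad K\Lambda=o(1),\qquad\Delta\rho^{-K}=o(1).\tag{6.6}$$

On $\Omega$, set $x_K=y$ and $x_k=h_{\xi_k}(x_{k+1})$. The vector $(x_0,\dots,x_K)$ has the law of $(X_i,\dots,X_{i-K})$ under the density
$$W=g_T(x_0)\prod_{k<K}h_{\xi_k}'(x_{k+1}).$$
Let $B_i=2\phi\circ h_i-\phi$ and $b_k=B_{\xi_k}(x_{k+1})$. As before, $B_i=i+O(\eta)$ and $B_i'=O(\eta)$. Define $\tilde x_k$, $\tilde W$ and $\tilde b_k$ from $\tilde T$.

Choose $(w,y^*)$, with associated points $x_k^*$, such that $2|\tilde h_{w_0}-h_{w_0}|(x_1^*)=\Delta$. Put
$$\beta_{k,i}=B_i(x_{k+1}^*),\qquad W^*=W(w,y^*)\ge3^{-K}/2,\qquad J=W/W^*,\qquad\tilde J=\tilde W/W^*.$$
The branches are contractions, so $|x_{k+1}-x_{k+1}^*|\le2\kappa_1^{k^+-k}$ and $|\tilde x_k-x_k|\le2\Delta$. It follows that
$$\tilde b_k-b_k=2(\tilde h_{\xi_k}-h_{\xi_k})(\tilde x_{k+1})+O(\eta\Delta).$$
For $k=0$ and $\xi=w$, the first term on the right differs from $2(\tilde h_{w_0}-h_{w_0})(x_1^*)$ by at most $C\Lambda(\Delta+\kappa_1^K)=o(\Delta)$.

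Next, compare the factors of $W$, $W^*$ and $\tilde W$ one by one. The Hölder continuity of the $h_i'$ and Lemma 7.3 give
$$|\ln J|\le C\eta(|E|+1),\qquad|\ln(\tilde J/J)|\le CK\Lambda.$$
By (6.6), for small $\eta$, conditions (a) and (c) of Lemma 7.2 hold for $(b,J)$ with $\kappa=\kappa_1$. All three conditions hold for $(b,\tilde b,\tilde J)$ with $\kappa=\rho$. Write
$$\Phi(\tilde b)\tilde J-\Phi(b)J=(\Phi(\tilde b)-\Phi(b))\tilde J+\Phi(b)(\tilde J-J).$$
By (7.3) and (7.4), the integral of this function has modulus at least
$$\Delta/4-CK\Lambda(\kappa_1(1+4\zeta))^K,$$
which exceeds $\Delta/8$ for small $\eta$, again by (6.6). We now fix $\eta$. By (7.2), $\Delta\le400\cdot15^Kd_K$. Separating the cases $K\le N$ and $K>N$, we obtain
$$\Delta\le\rho^{N(s+1)}+400\cdot15^Nd_N\qquad\text{for all }N\ge1.\tag{6.7}$$

**2) Estimation.** Let $\Pi=\prod_k(\phi\circ T^k)^{\alpha_k}$. Two summands of $\hat M_\alpha$ at distance $t>N_n$ involve different errors. Their covariance is therefore
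$$\int\Pi\;\mathcal L^t\big(g_T(\Pi-M_\alpha)\big),$$
with $\mathcal L$ as in Lemma 7.3. The function $\mathcal L^{N_n}(g_T\Pi)$ is obtained from $g_T$ by alternately multiplying by $\phi^{\alpha_k}$ and applying $\mathcal L$. Its Hölder norm is thus at most $C^{N_n}$, and the covariance is at most $\min(1,C^{N_n}\vartheta^{t-N_n})$ in modulus. Hence $\operatorname{Var}\hat M_\alpha\le CA^{2|\alpha|}(\ln n)/n$.

Take $N=\lfloor\ln n/(2\ln(34A\rho^{-s-1}))\rfloor\le N_n$. Let $\hat T$ minimize $\max_{\alpha\in\mathcal A_N}|\hat M_\alpha-M_\alpha|$, to within $1/n$, over a countable subset of $\mathcal T(s,\eta)$ whose moment vectors are dense. For the pair $(T,\hat T)$, we have $\mathbb Ed_N^2\le C5^NA^{2N}(\ln n)/n$. Since $15\sqrt5<34$, (6.7) gives
$$\mathbb E\Delta^2\le C\rho^{2N(s+1)}\ln n.$$
Put $\check g=g_{\hat T}$. For any $s'\in(0,s)$, Lemma 7.3 and Jensen's inequality yield
$$\mathbb E\|\check g-g_T\|_\infty^2\le C\rho^{2Ns'}\ln n\le C(\ln n)\,n^{-s'/(s+1+(1+\theta/2)\log_2(34A))}.$$
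It remains to take $s'>s(1+\theta/2)/(1+\theta)$ and to recall that $A=2\bar\sigma/\eta$. $\square$

## 7. Technical lemmas

The first lemma gives a sufficient condition, on Walsh coefficients, for a channel to be dominated by erasures. The passage from $\chi^2$ to mutual information is due to Makur and Polyanskiy (2018), and the tensorization is Theorem 3 of Polyanskiy and Wu (2020). We include both short arguments.

**Lemma 7.1.** *Let $\mathcal J$ be countable. Let $p(\cdot|r)\ge\underline f>0$, $r\in\{\pm1\}^{\mathcal J}$, be probability densities that are pointwise continuous in $r$. For finite $S\subset\mathcal J$, let $r_S=\prod_{j\in S}r_j$, and let $\hat p_S(y)$ be the mean of $p(y|r)r_S$ over independent uniform signs. Assume that, for all $S\ne\emptyset$ and some positive numbers $c_j,\pi_j$,*
$$\|\hat p_S\|_{\mathbb L_2(dy/\underline f)}\le\prod_{j\in S}c_j,\qquad\sum_jc_j^2/\pi_j\le\frac13,\qquad\sum_j\pi_j\le\frac12.$$
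*Let a sign $\Theta$ and inputs $r^{(1)},\dots,r^{(n)}$ have any joint law. Given these, let $Z_i$ have density $p(\cdot|r^{(i)})$, and let $Y_i$ reveal the $j$-th coordinate of $r^{(i)}$ with probability $\pi_j/(1+\pi_j)$, all independently. Then*
$$I(\Theta;Z_1,\dots,Z_n)\le I(\Theta;Y_1,\dots,Y_n).$$

**Proof of Lemma 7.1.** Let $P,P'$ be two input laws, with output laws $P_Z,P_Z'$ and $P_Y,P_Y'$. Put $m_S=\mathbb E_Pr_S-\mathbb E_{P'}r_S$, and write $c_S,\pi_S$ for the products over $S$.

By continuity, the Walsh sums of $p(y|\cdot)$ over increasing finite sets of coordinates converge uniformly in $r$. Fatou's lemma and the inequalities of Minkowski and Cauchy–Schwarz give
$$\chi^2(P_Z\|P_Z')\le\Big(\sum_{S\ne\emptyset}c_S|m_S|\Big)^2\le(e^{1/3}-1)\sum_S\pi_Sm_S^2.$$
The revealed set equals $S$ with probability $\pi_S/\prod_j(1+\pi_j)\ge e^{-1/2}\pi_S$. The $\chi^2$ divergence between the marginals of $P$ and $P'$ on $S$ is at least $m_S^2$. Since $e^{1/3}-1<e^{-1/2}$, we obtain
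$$\chi^2(P_Z\|P_Z')\le\chi^2(P_Y\|P_Y').$$
The identity
$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tP'\big)\frac{dt}t$$
transfers this inequality to the Kullback–Leibler divergence.

Let $\mathcal O=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_n)$. Take for $P$ the law of $r^{(i)}$ given $(\Theta,\mathcal O)$, and for $P'$ its law given $\mathcal O$. Averaging gives $I(\Theta;Z_i|\mathcal O)\le I(\Theta;Y_i|\mathcal O)$. By the chain rule, we may replace the $Z_i$ by the $Y_i$ one at a time. $\square$

The next lemma needs some notation. Fix $K\ge2$, $\kappa\in[1/2,3/5]$ and a word $w=(w_0,\dots,w_{K-1})\in\{0,1\}^K$. Equip $\Omega=\{0,1\}^K\times[0,1]$ with the product of the counting and Lebesgue measures. For $(\xi,y)\in\Omega$ and $0\le k<K$, put
$$E=\{k:\xi_k\ne w_k\},\qquad k^+=\min\{j>k:\ j\in E\cup\{K\}\},\qquad\lambda_k=\kappa^{k^+-k}.$$
Let $\beta_{k,0},\beta_{k,1}$ be numbers with $|\beta_{k,i}-i|\le\zeta\le1/20$. Let $\ell_k$ be the affine function equal to 1 at $\beta_{k,w_k}$ and to 0 at $\beta_{k,1-w_k}$. Define
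$$\Phi(b)=Q(b_0)\prod_{k=1}^{K-1}\ell_k(b_k),\qquad Q(b_0)=(b_0-\beta_{0,w_0})\,\ell_0(b_0)^2.\tag{7.1}$$
After the substitution $b_k=2z_k-z_{k+1}$, this is a product of $K+2$ affine forms in $z_0,\dots,z_K$. The coefficients of each form have absolute sum at most 5, and all the exponents of the product lie in $\mathcal A_K$. With $z_k=\phi(X_{i-k})$, any two input laws therefore satisfy
$$|\tilde{\mathbb E}\Phi-\mathbb E\Phi|\le5^{K+2}d_K.\tag{7.2}$$

**Lemma 7.2.** *There is an absolute constant $\zeta_0\in(0,1/20]$ such that the following holds for $\zeta\le\zeta_0$. Consider these conditions on measurable functions $b,\tilde b:\Omega\to\mathbb R^K$ and $J:\Omega\to(0,\infty)$:*

*(a) $|b_k-\beta_{k,\xi_k}|\le\zeta\lambda_k$ for all $k$;*

*(b) $|\tilde b_k-b_k|\le2\Delta$ for all $k$, and on $\{\xi=w\}$ the function $\tilde b_0-b_0$ has constant sign and modulus at least $\Delta/2$;*

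*(c) $|\ln J|\le\zeta(|E|+1)$.*

*Under (a) and (c),*
$$\int_\Omega|\Phi(b)|J\le(\kappa(1+4\zeta))^K.\tag{7.3}$$
*If in addition $\tilde b$ satisfies (a), and (b) holds, then*
$$\Big|\int_\Omega(\Phi(\tilde b)-\Phi(b))J\Big|\ge\Delta/4.\tag{7.4}$$

**Proof of Lemma 7.2.** We have $|\ell_k'|\le2$. Condition (a) gives $|\ell_k-1|\le2\zeta\lambda_k$ for $k\notin E$, and $|\ell_k|\le2\zeta\lambda_k$ for $k\in E$. In all cases $|Q|\le2\zeta\lambda_0$. Also $Q'=1+O(\zeta)$ if $0\notin E$, and $|Q'|\le20\zeta\lambda_0$ if $0\in E$.

Write $E\setminus\{0\}=\{k_1<\dots<k_m\}$, with $k_0=0$ and $k_{m+1}=K$. The gaps $j_i=k_{i+1}-k_i$ sum to $K$, and $\lambda_{k_i}=\kappa^{j_i}$. Since $\sum_k\lambda_k\le\frac32(m+1)$,
$$J\prod_{k\notin E}\max(1,|\ell_k|)\le e^{5\zeta(m+1)}\le2^{m+1}.$$
Hence $|\Phi|J\le(4\zeta)^{m+1}\kappa^K$. Inequality (7.3) follows from
$$\sum_\xi(4\zeta)^{m+1}\kappa^K=8\zeta(1+4\zeta)^{K-1}\kappa^K.\tag{7.5}$$

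For (7.4), note that (a) holds on the whole segment from $b$ to $\tilde b$. On this segment, the pairs $(\xi,k)$ are of three kinds.

1. Suppose $k\ge1$ and $k\notin E$, or $k=0\in E$. Then $|\partial_k\Phi|J\le10(4\zeta)^{m+1}\kappa^K$. By (7.5), these terms sum to at most $80\zeta K(\kappa(1+4\zeta))^K$. This is $O(\zeta)$ uniformly in $K$, since $\kappa(1+4\zeta)\le3/4$.

2. Suppose $m\ge1$ and $k=k_i$, where $i\ge1$ or $0\notin E$. Then $|\partial_k\Phi|J\le4(4\zeta)^m\kappa^{K-j_i}$. Given $m$ and $i$, the set $E\setminus\{0\}$ is determined by the $m$ gaps other than $j_i$, whose sum is $K-j_i$. Since $\sum_{j\ge1}\kappa^j\le3/2$, these terms sum to at most $8\sum_{m\ge1}(m+1)(6\zeta)^m=O(\zeta)$.

3. The only remaining pair is $\xi=w$, $k=0$. There $J\,\partial_0\Phi=1+O(\zeta)$.

Integrate $\sum_k(\tilde b_k-b_k)J\,\partial_k\Phi$ along the segment and over $\Omega$. By (b), the result has modulus at least $\Delta(1/2-O(\zeta))$. $\square$

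The following facts are standard; the last one goes back to Keller (1982). Let $[u]$ be the Hölder seminorm of order $\bar s=\min(s,1)$, and let $\mathcal Lu=\sum_ih_i'\cdot u\circ h_i$.

**Lemma 7.3.** *There are $\vartheta<1$ and $C$, depending only on $s$, such that the following holds for small $\eta$ and $T,\tilde T\in\mathcal T(s,\eta)$. If $\int u=0$, then $\|\mathcal L^ju\|_\infty\le[\mathcal L^ju]\le\vartheta^j[u]$. The map $T$ has a unique invariant density, and $\|g_T-1\|_\infty\le[g_T]\le C\eta$. With $\Delta=2\max_i\|\tilde h_i-h_i\|_\infty$,*
$$\|g_{\tilde T}-g_T\|_\infty\le C\Delta^{s/(s+1)}\ln(1/\Delta).$$

**Proof of Lemma 7.3.** The operator $\mathcal L$ preserves integrals, and
$$[\mathcal Lu]\le2(\tfrac12+\eta)^{1+\bar s}[u]+2\eta\|u\|_\infty.$$
A function with zero integral satisfies $\|u\|_\infty\le[u]$, which gives the first claim. The function $g_T=1+\sum_{j\ge0}\mathcal L^j(\mathcal L1-1)$ is invariant and satisfies the stated bound. It is the only invariant density, because Hölder functions are dense in $\mathbb L_1$ and $\mathcal L$ does not increase the $\mathbb L_1$ norm.

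Since $1/2\le g_T\le3/2$, positivity gives $\|\mathcal L^ju\|_\infty\le3\|u\|_\infty$ for all $u$ and $j$. Now take $u=(\tilde{\mathcal L}-\mathcal L)g_T$. It has zero integral and $[u]\le C$. By (2.1) and $\bar s\ge s/(s+1)$, we have $\|u\|_\infty\le C\Delta^{s/(s+1)}$. Finally $g_{\tilde T}-g_T=\sum_{j\ge0}\tilde{\mathcal L}^ju$, and the $j$-th term is bounded by $C\min(\Delta^{s/(s+1)},\vartheta^j)$. $\square$

**Lemma 7.4.** *Assumption $(\mathbf A_2^\varepsilon)$ holds for the Gaussian law, the law of $\ln(\mathcal N(0,1)^2)$ and the symmetric stable laws.*

**Proof of Lemma 7.4.** The first two densities are entire, the second being $(2\pi)^{-1/2}\exp(y/2-e^y/2)$. Take $t_0=1/10$. For complex $|z|\le1/5$, the ratio $|f(y-z)|^2/\underline f(y)$ is at most $Ce^{-y^2/4}$ in the first case and $C\exp(y/2-e^y/5)$ in the second. Cauchy's formula and Minkowski's inequality give the assumption with $\nu=1$.

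If $f^*(t)=e^{-|t|^\delta}$ with $0<\delta<2$, the classical tail estimate gives $\underline f(y)\ge c(1+|y|)^{-1-\delta}$. For $k\ge1$, two integrations by parts in the inversion formula give
$$(1+y^2)|f^{(k)}(y)|\le\|t^kf^*\|_1+\|(t^kf^*)''\|_1\le C^k(k!)^{1/\delta}.$$
Since $(1+|y|)^{\delta-3}$ is integrable, the assumption holds with $\nu=1/\delta$. $\square$

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2.

Blanke, D., Bosq, D. and Guégan, D. (2003). Modelization and nonparametric estimation for dynamical systems with noise. *Stat. Inference Stoch. Process.* 6.

Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* 17. arXiv:math/0606166.

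Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Keller, G. (1982). Stochastic stability in some chaotic dynamical systems. *Monatsh. Math.* 94.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.* 2. arXiv:0711.4004.

Lalley, S. and Nobel, A. (2006). Denoising deterministic time series. *Dyn. Partial Differ. Equ.* 3. arXiv:nlin/0604052.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

Masry, E. (1993). Strong consistency and rates for deconvolution of multivariate densities of stationary processes. *Stochastic Process. Appl.* 47.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

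McGoff, K., Mukherjee, S. and Pillai, N. (2015). Statistical inference for dynamical systems: a review. *Stat. Surv.* 9. arXiv:1204.6265.

Pisarenko, V. and Sornette, D. (2004). On statistical methods of parameter estimation for deterministically chaotic time-series. *Phys. Rev. E* 69. arXiv:physics/0308059.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2. arXiv:1806.04195.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
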